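# CENTRAL LIMIT THEOREM FOR MARTINGALE DIFFERENCES WITH GAUSSIAN MARGINALS: FINITE COTYPE IS NECESSARY AND SUFFICIENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a real separable Banach space has finite cotype if and only if every stationary ergodic sequence of martingale differences with a Gaussian marginal law satisfies the central limit theorem in it. The same equivalence holds for differences that are subgaussian relative to a Gaussian vector of the space. Nothing is assumed about the conditional laws beyond the martingale property.

In any $d$-dimensional normed space, the normalized sum of such differences has mean norm at most $C\sqrt{\log 2d}$ times that of the Gaussian vector, and this order is exact. This gives a sufficient condition for the uniform central limit theorem in spaces of continuous functions.

## 1. Notations. Statement of problem.

Throughout the paper:

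**A.** $(B,\|\cdot\|)$ is a real separable Banach space with dual $B^*$.

**B.** $(\Omega,\mathcal F,\mathbf P)$ is a probability space with a filtration $(\mathcal F_k)_{k\ge0}$.

**C.** $\xi_1,\xi_2,\dots$ are Bochner integrable $B$-valued martingale differences (m.d.), and
$$\eta_n=n^{-1/2}(\xi_1+\dots+\xi_n).$$

**D.** $G$ is a centered Gaussian vector in $B$. The letter $C$ denotes absolute constants, which may change from line to line.

**Definition 1.1.** The sequence $(\xi_k)$ satisfies the central limit theorem (CLT) if $\eta_n$ converges in law in $B$ to a centered, possibly degenerate, Gaussian vector.

**Definition 1.2.** The sequence $(\xi_k)$ is *dominated by $G$* if
$$\mathbf E e^{f(\xi_k)}\le \mathbf E e^{f(G)}\qquad\text{for all } k\ge1,\ f\in B^*. \tag{1.1}$$

The expectation in (1.1) is unconditional. The main example is a sequence in which every $\xi_k$ has the law of $G$. The joint law need not be Gaussian.

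Recall that $B$ has *finite cotype* if, for some $2\le q<\infty$ and $c_q<\infty$,
$$\Big(\sum_i\|x_i\|^q\Big)^{1/q}\le c_q\,\mathbf E\Big\|\sum_i\varepsilon_ix_i\Big\| \tag{1.2}$$
for all finite families $x_i\in B$. Here $\varepsilon_i$ are independent random signs. By the Maurey–Pisier theorem [10], this fails exactly when $B$ contains 2-isomorphic copies of $\ell_\infty^N$ for all $N$.

For independent dominated summands, $\eta_n$ again satisfies (1.1). Talagrand's comparison theorem [15] then gives $\mathbf E\|\eta_n\|\le C\,\mathbf E\|G\|$ in every Banach space. For martingales this argument fails, because $f(\eta_n)$ has in general only exponential tails, uniformly in $n$; see [4], [8]. This loss causes the gap between the martingale and the independent entropy conditions at the "exponential level" of Sirota's paper [14].

**Our problem is to find the spaces in which this loss has no effect on the CLT.**

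**Theorem 1.1.** *For a real separable Banach space $B$ the following are equivalent.*

*(i) $B$ has finite cotype.*

*(ii) There is $C_B<\infty$ such that, for every $G$, all m.d. dominated by $G$, and all real $b_1,\dots,b_n$,*
$$\mathbf E\Big\|\sum_{k=1}^n b_k\xi_k\Big\|\le C_B\Big(\sum_{k=1}^n b_k^2\Big)^{1/2}\,\mathbf E\|G\|. \tag{1.3}$$

*(iii) For all m.d. dominated by some $G$, the laws of $\eta_n$ are tight.*

*(iv) Every stationary ergodic m.d. sequence dominated by some $G$ satisfies the CLT.*

*(v) Every stationary ergodic m.d. sequence with a Gaussian marginal law satisfies the CLT.*

*In (ii), $C_B$ can be chosen to depend only on $q$ and $c_q$.*

The real-valued martingale CLT is treated in [6], and the independent case in Banach spaces in [7]. For stationary ergodic m.d. the CLT is known in 2-smooth spaces under a second moment, and in spaces of cotype 2 for pregaussian differences; see Woyczyński [18] and Cuny [3]. Those theorems allow more marginal laws than (1.1), in much smaller classes of spaces. In a Banach lattice of finite cotype, (1.3) can be obtained by applying scalar moment inequalities to each coordinate.

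Theorem 1.1 needs no type, smoothness or lattice structure. I know of no earlier proof of (1.3) even for uniformly convex spaces.

The proof has two parts. Section 2 proves (1.3) for every norm in dimension $d$, with constant $C\sqrt{\log 2d}$. Section 3 uses cotype to remove the dimension.

## 2. Uniform CLT for martingales in approximation terms.

We work first in Euclidean space $\mathbb R^d$, where $g$ denotes a standard Gaussian vector. A random vector $U$ is *subgaussian* if $\mathbf Ee^{\langle\theta,U\rangle}\le e^{|\theta|^2/2}$ for all $\theta$. We write $U\le_{cx}U'$ if $\mathbf Eh(U)\le\mathbf Eh(U')$ for all convex Lipschitz $h$. By monotone approximation, the inequality then holds for all proper lower semicontinuous convex $h$. The sign $\preceq$ denotes the order on symmetric matrices.

**Information.** Let $I(\cdot\,;\cdot)$ denote mutual information. Besides the data processing inequality, we use three standard facts.

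- (a) If $Y_1,\dots,Y_k$ are conditionally independent given $\zeta$, then $I(Y_1,\dots,Y_k;\zeta)\le\sum_l I(Y_l;\zeta)$.
- (b) If $\zeta_1,\dots,\zeta_m$ are independent, then $\sum_iI(Y;\zeta_i)\le I(Y;\zeta_1,\dots,\zeta_m)$.
- (c) If $h(Y,\zeta)$ is integrable and $\mathbf Ee^{h(y,\zeta)}\le1$ for each fixed $y$, then $\mathbf Eh(Y,\zeta)\le I(Y;\zeta)$. This is the Donsker–Varadhan inequality.

For a square integrable random vector $x$ and an independent $g$, put
$$I_x(\sigma)=I(x;x+\sigma g),\qquad e_x(\sigma)=\mathbf E\big|x-\mathbf E[x\mid x+\sigma g]\big|^2 .$$
The function $e_x$ is nondecreasing. The formula of Guo, Shamai and Verdú [5] and the Gaussian channel capacity bound give
$$\frac{e_x(\sigma)}{2\sigma^2}\le I_x(\sigma)=\int_\sigma^\infty \frac{e_x(r)}{r^{3}}\,dr\le\frac d2\log\Big(1+\frac{\mathbf E|x|^2}{d\sigma^2}\Big). \tag{2.1}$$

The next lemma is of a familiar kind; compare [13].

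**Lemma 2.1.** *Let $U$ be subgaussian, $y$ a square integrable random vector, and $P$ a random orthogonal projection, with any joint law. Then*
$$|\mathbf E\langle y,U\rangle|\le\big(2I(y;U)\,\mathbf E|y|^2\big)^{1/2},\qquad \mathbf E|PU|^2\le2\,\mathbf E\operatorname{tr}P+4I(P;U).$$

**Proof.** For the first bound, apply (c) to $\beta\langle y,U\rangle-\beta^2|y|^2/2$ and optimize over $\beta\in\mathbb R$. For a fixed projection $P$ and an independent $g$,
$$\mathbf Ee^{|PU|^2/4}=\mathbf Ee^{\langle Pg,U\rangle/\sqrt2}\le\mathbf Ee^{|Pg|^2/4}=2^{\operatorname{tr}P/2}.$$
So (c) applies to $|PU|^2/4-\operatorname{tr}P/2$. ∎

**Fernique's functional.** For a square integrable random vector $t$, let
$$\Phi(t)=\sup\mathbf E\langle t,g\rangle,$$
where the supremum is over all couplings of the two laws. By Kantorovich duality for the quadratic cost [17, Theorem 2.9], there is a proper lower semicontinuous convex function $\varphi:\mathbb R^d\to(-\infty,\infty]$, with Legendre transform $\varphi^*$, such that
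$$\mathbf E\varphi^*(g)=0,\qquad\mathbf E\varphi(t)=\Phi(t). \tag{2.2}$$

For $\sigma>0$ let $p_\sigma(y)$ be the minimizer of $s\mapsto\varphi(s)+|s-y|^2/(2\sigma)$. The minimal value, known as the Moreau envelope, is a convex function of $y$ with gradient $(y-p_\sigma(y))/\sigma$. The map $p_\sigma$ is 1-Lipschitz. Its derivative is symmetric and satisfies $0\preceq\nabla p_\sigma\preceq \mathrm{Id}$ almost everywhere.

For a point $x\in\mathbb R^d$ define
$$R_\sigma(x)=\mathbf E\min_s\Big\{\varphi(s)+\frac{|s-x|^2}{2\sigma}-\langle g,s-x\rangle\Big\},\qquad D_\sigma(x)=\mathbf E|p_\sigma(x+\sigma g)-x|^2 .$$
The minimum is attained at $s=p_\sigma(x+\sigma g)$. Up to an additive constant, $R_\sigma$ is a Gaussian average of the Moreau envelope. It is therefore smooth and convex, with
$$\sigma\nabla^2R_\sigma(x)=\mathrm{Id}-\mathbf E\nabla p_\sigma(x+\sigma g). \tag{2.3}$$

Inequality (2.5) below is an information form of the majorizing measure theorem and is not new; see Liu [9], Zadik [19] and [11]. Its lower bound uses chaining of mutual information, as in [2]. We give the short proof because (2.4) is needed too.

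**Lemma 2.2.** *Let $\varphi$ satisfy (2.2), let $\sigma_0>0$, and put $\sigma_j=2^{-j}\sigma_0$ for $j\in\mathbb Z$. Then, pointwise,*
$$0\le R_\sigma\le\varphi,\qquad\sum_{j\in\mathbb Z}D_{\sigma_j}/\sigma_j\le4\varphi . \tag{2.4}$$
*For every square integrable random vector $x$,*
$$C^{-1}\Phi(x)\le\sum_{j\in\mathbb Z}\sigma_jI_x(\sigma_j)\le6\,\mathbf E\varphi(x). \tag{2.5}$$

**Proof.**

**1.** Taking $s=x$ gives $R_\sigma\le\varphi$. The minimum is at least $\langle g,x\rangle-\varphi^*(g)$, so $R_\sigma\ge0$. Inserting the minimizer for $\sigma$ into the problem for $2\sigma$ gives
$$R_{2\sigma}\le R_\sigma-D_\sigma/(4\sigma).$$
Summation proves (2.4).

**2.** The conditional expectation is the best mean square estimator, so $e_x(\sigma)\le\mathbf ED_\sigma(x)$. By (2.1),
$$I_x(\sigma_j)\le\tfrac32\sum_{i<j}e_x(\sigma_i)/\sigma_i^2 .$$
Multiply by $\sigma_j$, sum over $j$, and use (2.4). This gives the upper bound in (2.5).

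**3.** Couple $x$ and $g$ arbitrarily. Let $g_j$ be standard Gaussian vectors, independent of each other and of $(x,g)$. Put $x_j=\mathbf E[x\mid x+\sigma_jg_j]$. By (2.1) and (a),
$$\mathbf E|x_j-x_{j-1}|^2\le4e_x(\sigma_{j-1})\le32\sigma_j^2I_x(\sigma_j),\qquad I(x_j-x_{j-1};g)\le2I_x(\sigma_j).$$
Lemma 2.1 gives $\mathbf E\langle x_j-x_{j-1},g\rangle\le C\sigma_jI_x(\sigma_j)$. It also gives $\mathbf E\langle x_j,g\rangle\to0$ as $j\to-\infty$. Since $x_j\to x$ in $L^2$ as $j\to\infty$, the lower bound follows by summation. ∎

We shall twice use the following inequality. Let $\{0\}=W_{-1}\subset W_0\subset\dots\subset W_{K+1}=\mathbb R^d$ be subspaces, with orthogonal projections $P_j$, and let $\sigma_j>0$. Since $\langle w,\xi\rangle=\sum_j\langle(P_j-P_{j-1})w,P_j\xi\rangle$, the Cauchy–Schwarz inequality gives
$$|\langle w,\xi\rangle|\le\Big(\sum_{j=0}^{K+1}\frac{\operatorname{dist}(w,W_{j-1})^2}{\sigma_j}\Big)^{1/2}\Big(\sum_{j=0}^{K+1}\sigma_j|P_j\xi|^2\Big)^{1/2}. \tag{2.6}$$

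For $\lambda\ge2$ and a square integrable random vector $t$ in $\mathbb R^d$, put
$$K=\lceil2\log_2\lambda\rceil,\qquad\Delta=\Phi(t)+\lambda^{-1}\big(d\,\mathbf E|t|^2\big)^{1/2}. \tag{2.7}$$

Bounding martingale increments by the growth of a convex function is a classical method [12]. The next lemma supplies a suitable function for an arbitrary $t$. Its Hessian is large except near certain subspaces. These subspaces have small dimension and carry little information, so Lemma 2.1 applies to them.

**Lemma 2.3.** *Assume $\Delta>0$ and put $\sigma_j=2^{-j}\lambda^2\Delta/d$. There is a smooth convex function $R\ge0$ with bounded Hessian, satisfying $\mathbf ER(t)\le CK\Delta$, which has the following property.*

*Let $x\le_{cx}t$ be defined on any probability space. On an extension of that space there are random orthogonal projections $P_0,\dots,P_{K+1}$ such that*
$$\sum_j\sigma_j\big(\mathbf E\operatorname{tr}P_j+I(P_j;\zeta)\big)\le C\Delta, \tag{2.8}$$
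$$\mathbf E|\langle w,\xi\rangle|\le\big(\mathbf E\langle w,\nabla^2R(x)w\rangle\big)^{1/2}\Big(\sum_j\sigma_j\mathbf E|P_j\xi|^2\Big)^{1/2}, \tag{2.9}$$
*for every random element $\zeta$ and all square integrable random vectors $w,\xi$ on the original space.*

**Proof.**

**1.** Take $\varphi$ from (2.2) and set
$$R(x)=\frac{|x|^2}{2\sigma_0}+4\sum_{j=0}^KR_{\sigma_j}(x).$$
By (2.7), $\mathbf E|t|^2/\sigma_0\le\Delta$ and $\sigma_Kd\le\Delta$. Thus (2.4) gives $R\ge0$ and $\mathbf ER(t)\le CK\Delta$.

**2.** Define
$$J_\sigma(y)=\mathbf E\nabla p_\sigma(y+\sigma g/\sqrt2).$$
Then $0\preceq J_\sigma(y)\preceq\mathrm{Id}$. Let $V_\sigma(y)$ be the span of its eigenvectors with eigenvalues greater than $1/2$. We have
$$\dim V_\sigma(y)\le4\|J_\sigma(y)\|_{HS}^2,\qquad\operatorname{dist}(w,V_\sigma(y))^2\le2\langle w,(\mathrm{Id}-J_\sigma(y))w\rangle .$$
For every point $x$, Gaussian integration by parts and Bessel's inequality give
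$$\tfrac12\sigma^2\|J_\sigma(y)\|_{HS}^2\le\mathbf E|p_\sigma(y+\sigma g/\sqrt2)-x|^2 .$$

Now substitute $Y=x+\sigma g'/\sqrt2$ for $y$, where $g'$ is an independent copy of $g$, and use (2.3). For fixed $x$ and $w$ we obtain
$$\mathbf E\dim V_\sigma(Y)\le\frac{8D_\sigma(x)}{\sigma^2},\qquad\mathbf E\operatorname{dist}(w,V_\sigma(Y))^2\le2\sigma\langle w,\nabla^2R_\sigma(x)w\rangle . \tag{2.10}$$

**3.** Let $x\le_{cx}t$ be random, so that $\mathbf E\varphi(x)\le\Delta$. Take standard Gaussian vectors $g_0,\dots,g_K$, independent of each other and of the original space. Put
$$Y_j=x+\sigma_jg_j/\sqrt2,\qquad W_j=V_{\sigma_0}(Y_0)+\dots+V_{\sigma_j}(Y_j)\quad(0\le j\le K),$$
and $W_{K+1}=\mathbb R^d$. Let $P_j$ be the projection onto $W_j$.

By (2.10), the first sum in (2.6), averaged over the $g_j$, is at most $\langle w,\nabla^2R(x)w\rangle$. This proves (2.9).

For $j\le K$, data processing, (a) and (2.10) give
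$$\mathbf E\operatorname{tr}P_j+I(P_j;\zeta)\le\sum_{i=0}^j\Big(\frac{8\,\mathbf ED_{\sigma_i}(x)}{\sigma_i^2}+I_x(\sigma_{i+1})\Big).$$
Multiply by $\sigma_j$ and sum, using $\sum_{j\ge i}\sigma_j=2\sigma_i$. By Lemma 2.2 the result is at most $C\Delta$. The term $j=K+1$ of (2.8) equals $\sigma_{K+1}d\le\Delta$. ∎

**Theorem 2.1.** *Let $\xi_1,\dots,\xi_n$ be subgaussian m.d. in $\mathbb R^d$, and let $Z=\sum_kb_k\xi_k$ with $\sum_kb_k^2=1$. For every $\lambda\ge2$ and every square integrable $t$ on the same probability space,*
$$\mathbf E\langle t,Z\rangle\le CK^{1/2}\Delta . \tag{2.11}$$
*Consequently, for every seminorm on $\mathbb R^d$,*
$$\mathbf E\|Z\|\le C\sqrt{\log2d}\;\mathbf E\|g\| . \tag{2.12}$$

**Proof.**

**1.** We may assume $\Delta>0$. Put $M_k=\mathbf E[t\mid\mathcal F_k]$ and $w_k=M_k-M_{k-1}$. The martingale property gives $\mathbf E\langle t,\xi_k\rangle=\mathbf E\langle w_k,\xi_k\rangle$.

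Let $r$ be an independent variable with density $2(1-r)$ on $[0,1]$. Put $x_k=(1-r)M_{k-1}+rM_k$. Then $x_k\le_{cx}t$. By Taylor's formula, whose linear term has mean zero,
$$\mathbf E\langle w_k,\nabla^2R(x_k)w_k\rangle=2\big(\mathbf ER(M_k)-\mathbf ER(M_{k-1})\big).$$

**2.** Apply Lemma 2.3 to $x_k$. By Lemma 2.1 and (2.8), $\sum_j\sigma_j\mathbf E|P_j\xi_k|^2\le C\Delta$. Hence (2.9) and the Cauchy–Schwarz inequality give
$$\mathbf E\langle t,Z\rangle\le C\Delta^{1/2}\sum_k|b_k|\big(\mathbf ER(M_k)-\mathbf ER(M_{k-1})\big)^{1/2}\le C\big(\Delta\,\mathbf ER(t)\big)^{1/2}.$$
This proves (2.11).

**3.** Choose $t$ measurably in the dual unit ball so that $\langle t,Z\rangle=\|Z\|$. Then $\Phi(t)\le\mathbf E\|g\|$ and $|t|\le\sqrt{\pi/2}\,\mathbf E\|g\|$. Taking $\lambda=2\sqrt d$ gives (2.12). ∎

**Passage to a Banach space.** Let $f_1,f_2,\dots\in B^*$ be such that the variables $f_i(G)$ are orthonormal. Put
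$$\pi_Ny=\sum_{i\le N}f_i(y)\,\mathbf E[f_i(G)G]. \tag{2.13}$$
Then $\pi_NG=\mathbf E[G\mid f_1(G),\dots,f_N(G)]$. If the $f_i(G)$ span a dense subspace of $\{f(G):f\in B^*\}$ in $L^2$, then $\pi_NG\to G$ in $L^1(B)$.

Under (1.1), every finite block of the coordinates $(f_i(\xi_k))_i$ is a subgaussian m.d. sequence. Moreover, Talagrand's comparison theorem [15] says that a single vector $\xi$ satisfying (1.1) has $\mathbf E\|\xi\|\le C\,\mathbf E\|G\|$. Applied to the images of $\xi_k$ and $G$ under $\mathrm{Id}-\pi_N$, it gives
$$\mathbf E\|\xi_k-\pi_N\xi_k\|\le C\,\mathbf E\|G-\pi_NG\| . \tag{2.14}$$

For fixed $N$, the vectors $\pi_N\eta_n$ lie in a finite-dimensional space and are bounded in $L^2$. Therefore the laws of $\eta_n$ are tight as soon as
$$\inf_N\ \sup_n\ \mathbf E\|\eta_n-\pi_N\eta_n\|=0. \tag{2.15}$$

Define the approximation errors
$$a_N(G)=\inf_{f_1,\dots,f_N\in B^*}\mathbf E\big\|G-\mathbf E[G\mid f_1(G),\dots,f_N(G)]\big\| .$$

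**Theorem 2.2.** *Let $B$ be any real separable Banach space, for instance $C(X)$ with $X$ compact metric. Let the m.d. $(\xi_k)$ be dominated by $G$, and suppose that*
$$\sum_{N\ge2}\frac{a_N(G)}{N\sqrt{\log N}}<\infty . \tag{2.16}$$
*Then the laws of $\eta_n$ are tight. If the sequence is also stationary and ergodic, it satisfies the CLT.*

**Proof.** By Jensen's inequality, conditioning on more functionals does not increase the error. So $a_N$ is nonincreasing, and (2.16) means that $\sum_j2^{j/2}a_{2^{2^j}}(G)<\infty$.

Take unions of nearly optimal families of functionals and orthonormalize them. This gives operators (2.13) and nondecreasing indices $d_j\le2\cdot2^{2^j}$ such that
$$\sum_j2^{j/2}\,\mathbf E\|G-\pi_{d_j}G\|<\infty .$$
Apply (2.12) to each block $d_j<i\le d_{j+1}$ and use (2.14). We obtain
$$\sup_n\mathbf E\|\eta_n-\pi_{d_l}\eta_n\|\le C\sum_{j\ge l}2^{j/2}\,\mathbf E\|G-\pi_{d_j}G\| ,$$
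which proves (2.15).

In the stationary ergodic case each $f(\eta_n)$ is asymptotically normal, by the Billingsley–Ibragimov theorem [6]. This identifies the limit. ∎

**Example 2.1.** We use slowly changing amplitudes with fresh signs, a device familiar from the scalar lower bounds in [4], [8].

Let $\zeta_i,\zeta_i'$, $i\le N$, be independent standard normal variables. As $N\to\infty$, with probability tending to one there is an index $i$ with $|\zeta_i|,|\zeta_i'|>\frac12\sqrt{\log N}$. Take independent signs $\varepsilon_{k,i}$. By the classical CLT, for each large $N$ and all sufficiently large $n$,
$$\mathbf P\Big(\max_{i\le N}\Big|n^{-1/2}\sum_{k\le n}\varepsilon_{k,i}\zeta_i\Big|>\tfrac14\log N\Big)>\tfrac12 . \tag{2.17}$$
The vectors $(\varepsilon_{k,i}\zeta_i)_{i\le N}$ are m.d., and each is standard Gaussian. Since $\mathbf E\max_i|\zeta_i|\le C\sqrt{\log N}$, **the order in (2.12) is exact.**

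Now put $N_l=2^{16^l}$. Suppose that $B$ contains vectors $x_{l,i}$, $i\le N_l$, such that for all scalars $\alpha_i$,
$$\max_i|\alpha_i|\le\Big\|\sum_i\alpha_ix_{l,i}\Big\|\le2\max_i|\alpha_i| .$$
For distinct pairs $(l,i)$ take independent stationary standard Gaussian sequences $(\zeta_{k,l,i})_k$ with correlations $r_l^{|k-k'|}$, where $0<r_l<1$. Take also independent signs $\varepsilon_{k,l,i}$. For positive weights with $\sum_l4^l\beta_l<\infty$, define
$$\xi_k=\sum_l\beta_l\sum_{i\le N_l}\varepsilon_{k,l,i}\,\zeta_{k,l,i}\,x_{l,i}. \tag{2.18}$$

The series converges in $L^1(B)$. The $\xi_k$ are stationary m.d., and their common law is that of a Gaussian vector $G$. The sequence is ergodic, being a factor of a countable product of mixing sequences.

Let $\eta_n^{(l)}$ be the contribution of block $l$ to $\eta_n$. For large $l$, choose $n_l\ge l$ for which (2.17) holds with $N=N_l$. Then choose $r_l$ so close to one that
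$$\mathbf P\big(\|\eta^{(l)}_{n_l}\|>\tfrac14\beta_l\log N_l\big)>\tfrac12 . \tag{2.19}$$

*First choice: $\beta_l=8^{-l}$.* Then $\beta_l\log N_l\to\infty$. The sum of the other blocks is symmetric and independent of block $l$. Hence $\|\eta_{n_l}\|$ exceeds the level in (2.19) with probability at least $1/4$, and the CLT fails.

*Second choice: $\beta_l=16^{-l}$, with the $x_{l,i}$ distinct unit vectors of $c_0\subset C(\mathbb N\cup\{\infty\})$.* Conditioning on the initial blocks gives $a_N(G)=O((\log N)^{-1/2})$. Compact subsets of $c_0$ have uniformly small tails, so (2.19) excludes tightness.

Thus in Theorem 2.2 the rate $a_N(G)=O((\log N)^{-s})$ is sufficient for every $s>1/2$, and is not sufficient for $s=1/2$.

**Remark 2.1.** For Gaussian marginals in $C(X)$, the condition of [14, Theorem 2.2] is $\int_0H(\epsilon)\,d\epsilon<\infty$, where $H$ is the metric entropy of $X$ in the canonical distance of $G$. This condition implies (2.16). Indeed, let $\epsilon_j$ be the radius of an optimal net of $2^{2^j}$ points. Conditioning on the values at this net and using Dudley's bound gives $a_{2^{2^j}}(G)\le C\sum_{i\ge j}2^{i/2}\epsilon_i$. The entropy condition says that $\sum_i2^i\epsilon_i<\infty$.

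The converse is false. Take $G(x)=\sum_i i^{-\beta}\zeta_ix_i$ on the weakly compact unit ball of $\ell_2$, with $1/2<\beta\le1$. Then $a_N(G)=O(N^{1/2-\beta})$, whereas $H(\epsilon)\asymp\epsilon^{-1/\beta}$.

## 3. CLT for martingales in cotype terms.

We shall split a martingale sum into subgaussian pieces with rapidly decreasing covariances. We then show that cotype forces such pieces to have small norm. The second step requires an estimate for sums of independent copies of one piece, and we begin with it.

We use the matrix Chernoff bound of Ahlswede and Winter [1] in the following form. If $A_1,\dots,A_k$ are independent random symmetric matrices of size at most $d$, with $0\preceq A_l\preceq\mathrm{Id}$ and $\mathbf EA_l\preceq k^{-1}\mathrm{Id}$, then
$$\mathbf E\operatorname{tr}\exp(A_1+\dots+A_k)\le6d . \tag{3.1}$$
This follows by iterating the Golden–Thompson inequality, since $\mathbf Ee^{A_l}\preceq(1+(e-1)/k)\,\mathrm{Id}$.

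**Lemma 3.1.** *Let $U_1,\dots,U_m$ be independent subgaussian vectors in $\mathbb R^d$ with $\mathbf EU_iU_i^T\preceq m^{-2}\mathrm{Id}$. Let $K\ge1$ be an integer with $2^K\ge m$. For every random orthogonal projection $P$,*
$$\sum_{i=1}^m\mathbf E|PU_i|^2\le CK^6\big(\mathbf E\operatorname{tr}P+I(P;U_1,\dots,U_m)+2^{-K}d\big). \tag{3.2}$$

Summing Lemma 2.1 over $i$ would give $m\,\mathbf E\operatorname{tr}P$ on the right. The purpose of the lemma is to remove the factor $m$.

**Proof.**

**0. Reduction.** It suffices to prove the following claim, in every dimension $d$. If $A$ is a random symmetric matrix with $0\preceq A\preceq\mathrm{Id}$ and $\mathbf EA\preceq p\,\mathrm{Id}$, where $2^{-K}\le p\le1$, then
$$\sum_i\mathbf E\langle U_i,AU_i\rangle\le CK^4\big(pd+I(A;U_1,\dots,U_m)\big). \tag{3.3}$$

To see this, let $\Pi_l$, $0\le l<K$, be the spectral projection of $\mathbf EP$ for the interval $(2^{-l-1},2^{-l}]$. Let $\Pi_K$ be the one for $[0,2^{-K}]$. Then
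$$|PU_i|^2\le(K+1)\sum_l|P\Pi_lU_i|^2,\qquad\sum_l2^{-l}\operatorname{tr}\Pi_l\le2\,\mathbf E\operatorname{tr}P+2^{-K}d .$$
Apply (3.3) on the range of $\Pi_l$ to the vectors $\Pi_lU_i$, with $A=\Pi_lP\Pi_l$ and $p=2^{-l}$. Summation over $l$ gives (3.2).

We now prove (3.3). If $mp>1$, its left side is at most $d/m\le pd$. So assume $mp\le1$. Let $L$ be the largest integer with $2^L\le1/(mp)$; then $0\le L\le K$. Put $u=2K$, so that $e^{-u}\le p/m$. Below, $k$ runs through $1,2,4,\dots,2^L$.

**1. The conditional means have few large eigenvalues.** Put $\bar A_i=\mathbf E[A\mid U_i]$. Let $Q_{i,k}$ be its spectral projection for the eigenvalues greater than $1/k$. For fixed $k$ these projections are independent, and
$$\mathbf EQ_{i,k}\preceq k\,\mathbf EA\preceq m^{-1}\mathrm{Id}.$$
Their sum $Q$ satisfies $Q\preceq u\,\mathrm{Id}+e^{-u}e^Q$. By (3.1),
$$\sum_i\mathbf E\operatorname{tr}Q_{i,k}\le k\sum_i\mathbf E\operatorname{tr}(\bar A_iQ_{i,k})=k\,\mathbf E\operatorname{tr}(AQ)\le k(upd+6e^{-u}d)\le CKkpd. \tag{3.4}$$

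**2. Resampling.** Fix $i$. Given $U_i$, draw independent matrices $A^{(1)},A^{(2)},\dots$ from the conditional law of $A$ given $U_i$. Put $S_k=A^{(1)}+\dots+A^{(k)}$. Let $V_{i,k}$ be the spectral subspace of $S_k$ for the eigenvalues greater than $u$.

By the min-max principle, $\dim V_{i,k}$ is at most $\operatorname{tr}Q_{i,k}$ plus the number of eigenvalues greater than $u$ of the compression of $S_k$ to $\ker Q_{i,k}$. On that kernel each summand has conditional mean at most $k^{-1}\mathrm{Id}$. By (3.1), applied conditionally on $U_i$, the expected number of such eigenvalues is at most $6e^{-u}d\le6pd/m$. Together with (3.4), this gives
$$\sum_i\mathbf E\dim V_{i,k}\le CKkpd . \tag{3.5}$$

**3. Approximation by these subspaces.** This step is Maurey's empirical method. Put $y_i=\bar A_iU_i$ and
$$\alpha_i=\mathbf E\langle y_i,U_i\rangle=\mathbf E\langle U_i,AU_i\rangle .$$
Since $A^2\preceq A$, we have $\mathbf E|y_i|^2\le\alpha_i$ and $\mathbf E|y_i-S_kU_i/k|^2\le\alpha_i/k$. Also
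$$\operatorname{dist}(S_kU_i,V_{i,k})^2\le u\,\langle U_i,S_kU_i\rangle ,$$
and the right side has mean $uk\alpha_i$. Therefore
$$\mathbf E\operatorname{dist}(y_i,V_{i,k})^2\le CK\alpha_i/k . \tag{3.6}$$

**4. Summation.** For $0\le j\le L$ let $P_{i,j}$ project onto $V_{i,1}+V_{i,2}+V_{i,4}+\dots+V_{i,2^j}$. Put $P_{i,L+1}=\mathrm{Id}$. Apply (2.6) to $y_i$ and $U_i$ with weights $2^{-j}$. By (3.6), the first sum in (2.6) has mean at most $CK^2\alpha_i$. Taking expectations and using the Cauchy–Schwarz inequality, we obtain
$$\alpha_i\le CK^2\sum_{j=0}^{L+1}2^{-j}\,\mathbf E|P_{i,j}U_i|^2 . \tag{3.7}$$

The term $j=L+1$ is at most $mp\cdot d/m^2=pd/m$. For $j\le L$, fact (a) gives $I(P_{i,j};U_i)\le2^jI(A;U_i)$. Then Lemma 2.1, (3.5) and fact (b) give
$$2^{-j}\sum_i\mathbf E|P_{i,j}U_i|^2\le C\big(Kpd+I(A;U_1,\dots,U_m)\big).$$
Summing (3.7) over $i$ proves (3.3). ∎

**Lemma 3.2.** *Let $U_1,\dots,U_m$, $m\ge2$, be as in Lemma 3.1. Let $\gamma_1,\dots,\gamma_m$ be standard normal variables, independent of each other and of the $U_i$. Put $Z=\sum_i\gamma_iU_i$. For every $\lambda\ge m$ and every square integrable $t$ on the same probability space, in the notation (2.7),*
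$$\mathbf E\langle t,Z\rangle\le CK^{7/2}\Delta . \tag{3.8}$$

**Proof.** Assume $\Delta>0$ and take $R$ from Lemma 2.3. The left side of (3.8) does not change when $t$ is replaced by its conditional expectation $t'$ given all the $U_i$ and $\gamma_i$.

Realize $\gamma_i$ as the value at time one of a Brownian motion $\gamma_i(s)$. Let $M_s$ be the conditional expectation of $t'$ given all the $U_i$ and the Brownian paths up to time $s$. Then $M_s\le_{cx}t$. By martingale representation, $dM_s=\sum_iw_i(s)\,d\gamma_i(s)$. Itô's isometry and Itô's formula give
$$\mathbf E\langle t,Z\rangle=\int_0^1\sum_i\mathbf E\langle w_i(s),U_i\rangle\,ds,$$
$$\int_0^1\sum_i\mathbf E\langle w_i(s),\nabla^2R(M_s)w_i(s)\rangle\,ds\le2\,\mathbf ER(t)\le CK\Delta .$$

For fixed $s$ apply Lemma 2.3 with $x=M_s$. The same projections serve for all $i$. By Lemma 3.1 and (2.8),
$$\sum_j\sigma_j\sum_i\mathbf E|P_jU_i|^2\le CK^6(\Delta+\sigma_02^{-K}d)\le CK^6\Delta .$$
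Now use (2.9), and then the Cauchy–Schwarz inequality in $i$ and $s$. ∎

In $L^2(\Omega;\mathbb R^d)$ consider the sets
$$\mathcal G=\{U:U\le_{cx}g\},\qquad\mathcal C=\{U:\mathbf EUU^T\preceq\mathrm{Id}\}.$$
Both are symmetric, convex, closed and bounded, and hence weakly compact. Every element of $\mathcal G$ is subgaussian. For the link between $\Phi$ and the convex order, compare van Handel [16].

**Proposition 3.1.** *Let $Z$ be as in Theorem 2.1 and $\lambda\ge2$, or as in Lemma 3.2 and $\lambda\ge m$. Then, with a constant independent of $d$,*
$$Z\in C(\log\lambda)^5\,\big(\mathcal G+\lambda^{-1}\mathcal C\big). \tag{3.9}$$

**Proof.**

**1.** Let $t\in L^2(\Omega;\mathbb R^d)$ and $\rho=(\mathbf Ett^T)^{1/2}$. For $l\in\mathbb Z$ let $H_l$ be the spectral subspace of $\rho$ for $(2^{-l-1},2^{-l}]$. Let $d_l$ be its dimension and $t_l$ the projection of $t$ onto it. Then
$$t=\sum_lt_l\ \text{ a.s.},\qquad\mathbf E|t_l|^2\le4^{-l}d_l,\qquad\sum_l2^{-l}d_l\le2\operatorname{tr}\rho .$$
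The hypotheses on $Z$ are preserved by orthogonal projections. Applying (2.11) or (3.8) in each $H_l$ gives
$$\mathbf E\langle t,Z\rangle\le CK^{7/2}\Big(\sum_l\Phi(t_l)+\lambda^{-1}\operatorname{tr}\rho\Big).$$

**2.** By (2.5), $\Phi(t_l)\le C\sum_j2^{-j}I_{t_l}(2^{-j})$. By (2.1),
$$2^{-j}I_{t_l}(2^{-j})\le2^{-j-1}d_l\log(1+4^{j-l})\le C\,2^{-l}d_l\,2^{-|j-l|/2}.$$
Hence the pairs $(j,l)$ with $|j-l|>K$ contribute at most $C\lambda^{-1}\operatorname{tr}\rho$ in total.

For the remaining pairs use $I_{t_l}\le I_t$, which holds by data processing. Each $j$ occurs in at most $2K+1$ such pairs. By (2.5) and (2.2), they contribute at most $CK\Phi(t)$. Thus
$$\mathbf E\langle t,Z\rangle\le C(\log\lambda)^5\big(\Phi(t)+\lambda^{-1}\operatorname{tr}\rho\big). \tag{3.10}$$

**3.** For any coupling of $t$ and $g$, the vector $\mathbf E[g\mid t]$ is a function of $t$ and belongs to $\mathcal G$. So the support function of $\mathcal G$ at $t$ is at least $\Phi(t)$.

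The vector $\rho^{-1}t$, with the inverse taken on the range of $\rho$, belongs to $\mathcal C$. So the support function of $\mathcal C$ at $t$ is at least $\operatorname{tr}\rho$.

The set $\mathcal G+\lambda^{-1}\mathcal C$ is convex and weakly compact. Therefore (3.10) and the Hahn–Banach theorem give (3.9). ∎

Fix a seminorm on $\mathbb R^d$. For $j\ge1$ put
$$\kappa_j=\sup\big\{\mathbf E\|U\|:\ U\le_{cx}g,\ \ \mathbf EUU^T\preceq4^{-j}\mathrm{Id}\big\},$$
where the supremum is over all such laws.

Suppose that (3.9) holds for $\lambda=2^j$ and all $j\ge l$, where $l\ge1$. Write $Z=Z_j+Z_j'$ with $Z_j\in Cj^5\mathcal G$ and $Z_j'\in Cj^52^{-j}\mathcal C$. Then
$$Z_{j+1}-Z_j=Z'_j-Z'_{j+1}\in Cj^5\big(\mathcal G\cap2^{-j}\mathcal C\big),$$
and $Z_j\to Z$ in $L^2$. Consequently
$$\mathbf E\|Z\|\le Cl^5\,\mathbf E\|g\|+C\sum_{j\ge l}j^5\kappa_j . \tag{3.11}$$

**Theorem 3.1.** *If a seminorm on $\mathbb R^d$ satisfies (1.2), then*
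$$\kappa_j\le C(q,c_q)\,2^{-j/(2q)}\,\mathbf E\|g\|\qquad(j\ge1), \tag{3.12}$$
*and every martingale sum $Z$ as in Theorem 2.1 satisfies*
$$\mathbf E\|Z\|\le C(q,c_q)\,\mathbf E\|g\| . \tag{3.13}$$

**Proof.**

**1.** Put $\Gamma=\sup_{j\ge1}2^{j/(2q)}\kappa_j$. This is finite, because the seminorm is bounded by a multiple of the Euclidean norm, so that $\kappa_j=O(2^{-j})$.

Fix $l\ge1$ and put $m=2^l$. Let $U$ be admissible in the definition of $\kappa_l$, and let $U_1,\dots,U_m$ be independent copies of $U$. By Hölder's inequality, (1.2) and Jensen's inequality,
$$m^{1/q}\,\mathbf E\|U\|\le\mathbf E\Big(\sum_i\|U_i\|^q\Big)^{1/q}\le c_q\sqrt{\pi/2}\;\mathbf E\Big\|\sum_i\gamma_iU_i\Big\| .$$

**2.** The last sum satisfies the hypotheses of Lemma 3.2, so (3.11) applies to it. Taking the supremum over $U$, we obtain
$$2^{l/(2q)}\kappa_l\le C_1\,2^{-l/(2q)}\big(l^5\,\mathbf E\|g\|+\Gamma\big),$$
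where $C_1$ depends only on $q$ and $c_q$.

Choose $l_0$ with $C_12^{-l_0/(2q)}\le1/2$. For $l\ge l_0$ use the last inequality. For $l<l_0$ use $\kappa_l\le\mathbf E\|g\|$. This gives
$$\Gamma\le C(q,c_q)\,\mathbf E\|g\|+\Gamma/2 ,$$
and (3.12) follows.

**3.** For the martingale sum, insert (3.12) into (3.11) with $l=1$. This proves (3.13). ∎

**Proof of Theorem 1.1.** Given $G$, take operators (2.13) with $\pi_NG\to G$ in $L^1(B)$.

**(i) ⇒ (ii).** The seminorm
$$z\mapsto\Big\|\sum_{i\le N}z_i\,\mathbf E[f_i(G)G]\Big\|$$
on $\mathbb R^N$ satisfies (1.2) with the constants of $B$. By (3.13),
$$\mathbf E\Big\|\sum_kb_k\pi_N\xi_k\Big\|\le C(q,c_q)\Big(\sum_kb_k^2\Big)^{1/2}\mathbf E\|\pi_NG\| .$$
Let $N\to\infty$ and use (2.14).

**(ii) ⇒ (iii).** The m.d. $\xi_k-\pi_N\xi_k$ are dominated by $G-\pi_NG$. So (1.3) gives (2.15).

**(iii) ⇒ (iv).** By the Billingsley–Ibragimov theorem, $f(\eta_n)$ converges in law to $N(0,\mathbf Ef(\xi_1)^2)$ for every $f\in B^*$. Together with tightness, this is the CLT.

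**(iv) ⇒ (v).** A sequence with a Gaussian marginal law satisfies (1.1) with equality.

**(v) ⇒ (i).** If $B$ has no finite cotype, the Maurey–Pisier theorem provides the vectors $x_{l,i}$ of Example 2.1. The sequence (2.18) with $\beta_l=8^{-l}$ then contradicts (v). ∎

## 4. Concluding remarks.

Stationarity and ergodicity are used in the positive results only to identify the limit. Suppose, as in [14], that the one-dimensional laws of $\eta_n$ converge to those of a Gaussian vector. Then (1.1), together with either finite cotype or condition (2.16), gives the CLT without stationarity.

For a fixed Gaussian field in $C(X)$, condition (2.16) is sufficient, and its logarithmic exponent is exact. We do not claim that it is necessary. It would be interesting to find an explicit geometric condition on an individual $G$ that is equivalent to tightness of $\eta_n$ for all m.d. with this marginal law.
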